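\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\Reg}{\operatorname{Reg}}

\title{Predicting recurring sources in polylogarithmic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential prediction under logarithmic loss is studied for data that switch, at unknown times, among a few unknown sources. Shamir and Costello determined the optimal redundancy for this problem in 2004: the parameters of a source have to be paid for only once, however often it returns. No method of low complexity has been known to attain their bound. A deterministic predictor is given that attains it on every individual sequence, up to $O(\log\log \ell)$ per segment, where $\ell$ is the average segment length. On a sequence of length $T$ it performs $(\log T)^{O(1)}$ operations per symbol and stores $(\log T)^{O(1)}$ numbers for each source it is required to remember. The result covers all memoryless sources over a fixed alphabet, as well as Markov sources of fixed order whose transition probabilities are at least $1/\ln\ell$. Lower bounds show that the regret is optimal up to the same error term, and that the memory has to grow linearly with the number of sources.
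\end{abstract}

\section{Introduction}
Data that arrive over a long period are seldom described by one model. A file alternates between text and tables, a network link between idle and congested states, and a learning agent between a handful of tasks. The regime changes often and without notice, but most changes lead back to a regime that has been seen before. A good predictor should learn each regime once and only have to recognise it on later visits. Since it runs for a long time, its work per observation should also remain small as the history grows.

We study this question for sequential probability assignment, or equivalently for lossless coding. A sequence of length $T$ is divided into $k$ segments of average length $\ell=T/k$. Each segment is described by one of $m$ sources, and each source has $d$ free parameters. The predictor knows neither the segments nor the sources. Its logarithmic loss is compared with that of the best such description in hindsight.

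If no source recurs, the optimal excess loss is about $\ln\ell$ for each change and $\frac d2\ln\ell$ for each segment \cite{Merhav93}. Shamir and Costello \cite{SC04} showed that recurrence changes this answer. The parameter cost is then paid once per source, and a later visit costs only the $\ln m$ needed to name the source. Their codes mix or estimate over the whole class of descriptions. To our knowledge, it has remained open whether their bound can be attained with low complexity. The natural efficient approach is to place a grid on the parameters and to run an algorithm for tracking a small pool of experts \cite{BW02,KAW12,RH21}. This takes about $\ell^{d/2}$ operations per symbol and as much memory, and the resulting guarantees charge $2\ln\ell$ for each return to a known source.

Our {\em main result} is a predictor that {\em attains the bound of Shamir and Costello on every sequence, with polylogarithmic work per symbol and polylogarithmic memory per source.} The work does not depend on the number of sources, which may be a power of $T$. The regret exceeds the minimax value by $O(\ln\ln\ell)$ per segment, so the ratio of the two tends to one whenever $\ell\to\infty$. We also prove that memory proportional to the number of sources is necessary.

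The predictor never decides where a change has occurred, or whether two segments come from the same source. At each time scale it keeps a short list of parameter cells, which contains every source that explains the latest data at that scale. Only listed cells are examined in detail. The rest of what has been learnt stays dormant in a tree and costs no time. A cell gains lasting weight when it outperforms the predictor by more than the cost of one change, and it keeps that weight when its segment ends. The main technical step shows that these gains survive the continual coarsening and refinement of the tree. For the memory bound, we show that the tree can grow large only if the comparison sequence changes often or predicts badly. In either case the predictor can afford to discard the tree.

The results are theoretical, and the exponent of the logarithm grows with $d$. Most earlier work on complexity concerns sources that do not recur. The methods of Willems \cite{Willems96} and of Shamir and Merhav \cite{SM99} reach optimal or nearly optimal redundancy with work per symbol that grows at least linearly in time. Methods with logarithmic work \cite{HS09,GLL12,VWBG13} lose a logarithmic factor in their guarantees. The Forget-me-not process \cite{Milan16} adds a memory of past segments to one of these methods, but is not known to attain the bound for recurring sources. When the dimension is part of the input, Assos, Brahmbhatt and Hazan \cite{ABH26} give conditional hardness results for the analogous problem with exp-concave losses. Here the dimension is fixed. Our construction uses three known devices: specialists \cite{FSSW97}, which were applied to long-term memory in \cite{KAW12}; estimators restarted at geometric scales \cite{HS09,GLL12}; and the strategy of Dawid et al.\ \cite{Dawid11} for securing a power of a gambler's running maximum. Everything needed from these is proved below.

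\section{Preliminaries}
We write $u..v$ for the set of integers from $u$ to $v$, which is empty if $v<u$. The alphabet is $\X=1..A$ with $A\ge2$, and $r\ge0$ is a fixed order. The {\em context} at time $t$ is $\sigma_t=(x_{t-r},\dots,x_{t-1})$, where symbols before time $1$ are set to $1$. There are $S=A^r$ contexts. A {\em source} $\theta$ specifies a distribution $\theta(\cdot|\sigma)$ on $\X$ for every context, and so has
\[
d=S(A-1)
\]
free parameters. The case $r=0$ is that of memoryless sources. Constants, including those in $O(\cdot)$, depend only on $A$ and $r$.

A {\em predictor} $q$ chooses a distribution $q_t$ on $\X$ from the symbols before time $t$. For a time interval $I$, let
\[
\theta(I)=\prod_{t\in I}\theta(x_t|\sigma_t),\qquad q(I)=\prod_{t\in I}q_t(x_t),\qquad G(\theta,I)=\ln\frac{\theta(I)}{q(I)}.
\]
We call $G(\theta,I)$ the {\em gain} of $\theta$ on $I$. When $I$ is understood, $\nu_{\sigma a}$ denotes the number of $t\in I$ with $(\sigma_t,x_t)=(\sigma,a)$, and $\nu_\sigma=\sum_a\nu_{\sigma a}$.

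\begin{definition}[Blocks]
A block of level $j\ge0$ is an interval of the form $(i4^j+1)..(i+1)4^j$ with $i\ge0$.
\end{definition}
Every subinterval of $1..4^L$ is a disjoint union of at most $6(L+1)$ blocks, since it contains at most six maximal blocks of each level.

\paragraph{Laplace's rule.}
For a block $I$ and $t\in I$, let $p_{I,t}(a)=(\nu_{\sigma_ta}+1)/(\nu_{\sigma_t}+A)$, with the counts taken over the part of $I$ before $t$. In context $\sigma$, the reciprocal of the total probability assigned by this rule is $\binom{\nu_\sigma+A-1}{A-1}$ times the multinomial coefficient of the counts. The likelihood of any source in that context is at most the reciprocal of the same multinomial coefficient. Hence, for every source $\theta$,
\begin{equation}\label{eq:laplace}
\ln\theta(I)-\sum_{t\in I}\ln p_{I,t}(x_t)\le d\ln(|I|+1).
\end{equation}
We also use the standard inequality $\sum_a(\sqrt{p(a)}-\sqrt{p'(a)})^2\le \mathrm{KL}(p\|p')$.

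\section{Problem formulation}
\paragraph{Recurring sources.}
Let $1\le m\le k\le T/3$ and $\ell=T/k$. A member $P$ of the class $\cP(T,k,m)$ is specified by a division of $1..T$ into nonempty intervals $I_1,\dots,I_k$, called segments, by labels $i_1,\dots,i_k\in1..m$, and by sources $\theta_1,\dots,\theta_m$. It assigns the probability
\[
P(x_{1..T})=\prod_{s=1}^k\theta_{i_s}(I_s).
\]
If $r=0$, the sources are arbitrary. If $r\ge1$, we require all transition probabilities to be at least $1/\ln\ell$. There is no minimum segment length, and different sources may be arbitrarily close.

\begin{definition}[Regret]
The worst-case regret of a predictor $q$ is
\[
\Reg(q;T,k,m)=\max_{x_{1..T}\in\X^T}\ \sup_{P\in\cP(T,k,m)}\ \ln\frac{P(x_{1..T})}{q(1..T)}.
\]
\end{definition}
\noindent An upper bound on this quantity also bounds the expected redundancy under each member of the class. Our target is
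\begin{equation}\label{eq:B}
B(T,k,m)=(k-1)\ln\ell+\frac{md}2\ln\ell+(k-m)\min\Bigl\{\ln m,\ \frac d2\ln\ell\Bigr\}.
\end{equation}
The first term pays for the change points and the second for the sources. The third pays for the later visits, on each of which a source is either named or learnt again, whichever is cheaper. To first order, this is the redundancy found in \cite{SC04}. There the parameter term involves $\ln(T/m)$ in place of $\ln\ell$, which changes \eqref{eq:B} by $O(k)$.

\paragraph{Computational cost.}
Time is counted in operations on real numbers, including powers and comparisons. Memory is counted in stored numbers and pointers. The predictor reads each symbol once, and our bounds hold in every round.

\paragraph{What the predictor knows.}
The predictor is given $T$, for which an upper bound suffices, and the largest number $\bar m$ of sources that it must be able to remember. It is given neither $k$ nor $m$. The parameter $\bar m$ serves only to limit the memory. Taking $\bar m=T$ removes the limit and leaves the time bound unchanged.

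\section{Main Results}
We first arrange the sources in a tree and define the lists that select its relevant part. We then give a predictor for one run of at most $4^L$ rounds, from which the final predictor is assembled. All proofs are in Section~\ref{sec:proofs}.

Throughout, $L\ge L_0$ is an integer, where $L_0$ is a sufficiently large power of two depending only on $A$ and $r$. Set
\[
Q=L^6,\qquad \rho=L^{r+3},\qquad \gamma=1-1/L,\qquad H=A^S(LQ+4\rho Q+1)^d .
\]
A {\em point} is an array $z=(z_{\sigma a})$ with entries in $[2^{-L},1]$, together with one {\em pivot} letter for each context, at which the entry equals $1$. The other $d$ entries are called free. A point defines the source
\[
\theta_z(a|\sigma)=z_{\sigma a}^2\Big/\sum_{a'}z_{\sigma a'}^2 .
\]

\begin{definition}[Cells]
For $j\in0..L$, the level-$j$ intervals are obtained by cutting each $[2^{-p},2^{1-p}]$, $p\in1..L$, into equal parts of length $2^{-\max\{p,j\}}/Q$. A cell of level $j$ consists of a choice of pivots and of one level-$j$ interval for each free entry. The source at the centre of a cell $u$ is denoted by $\theta_u$.
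\end{definition}
Under inclusion the cells form a forest, which we simply call the tree. Its roots are the cells of level $0$, and each cell has at most $2^d$ children. Cells of level $L$ are called {\em atoms}. We write $v_j(z)$ for the level-$j$ cell containing $z$, assigning a shared endpoint to the interval on its left. Let $\pi$ be the distribution that is uniform on the roots and divides the mass of each cell equally among its children. Every cell $v$ of level $j$ satisfies
\begin{equation}\label{eq:prior}
\pi(v)\ge1/N_j,\qquad\text{where } N_j=A^S(LQ)^d\,2^{jd}.
\end{equation}
In particular, there are at most $N_j$ cells of level $j$.

\begin{definition}[Lists and leaves]
For a block of level $j\in0..L-1$, let $\hat z_{\sigma a}=(\nu_{\sigma a}/\max_{a'}\nu_{\sigma a'})^{1/2}$, with value $1$ if $\nu_\sigma=0$. The list of the block consists of the level-$j$ cells whose centres are within $\rho2^{-j}$ of $\hat z$ in the maximum norm.

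In round $t$, the current list of level $j$ is that of the last level-$j$ block ending before $t$, and is empty if there is no such block. A cell is open if it and all its ancestors are on the current lists of their levels. Atoms are never open. A leaf is a cell that is not open and is either a root or a child of an open cell.
\end{definition}
In every round, each atom lies in exactly one leaf. We say that a source $\theta$ {\em fits} an interval $I$ if $\theta'(I)\le e^{L^3}\theta(I)$ for all sources $\theta'$. We call $\theta$ {\em regular} if $r=0$, or if all its transition probabilities are at least $1/L$.

\begin{proposition}[Short lists suffice]\label{prop:lists}
The cells have the following properties.
\begin{enumerate}
\item[(i)] At most $H$ cells of level $j$ have their centres within $2\rho2^{-j}$ of any given array.
\item[(ii)] If $\theta_z$ is regular and fits a block of level $j<L$, then $v_j(z)$ is on the list of that block.
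\item[(iii)] If $\theta_z$ fits an interval $I$ with $|I|\le4^j$, then every cell $u\subseteq v_j(z)$ satisfies
\[
\ln\theta_u(I)\ge\ln\theta_z(I)-\varepsilon,\qquad\text{where }\varepsilon=3L^{-3}.
\]
\end{enumerate}
\end{proposition}

Algorithm~\ref{alg:run} mixes the predictions of the leaves with those of Laplace's rule on the $L+1$ current blocks. It uses the rates $\cH=\{2^{-1},\dots,2^{-3L}\}$, each of which is a guess at how often a source returns. For each rate $h$, a leaf has a {\em mass} $M_h$, which is its long-term weight, and an {\em activity} $\xi_h\in[h,1]$, which follows its recent performance. Any gain that would take the activity above $1$ is converted into mass. Poor performance lowers only the activity. This is why the end of a segment does not have to be paid for.

\begin{algorithm}[!ht]
\caption{One run, with time counted from its start}\label{alg:run}
\begin{algorithmic}[1]
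\State {\bf INPUT}: $L$
\State Each block $I\subseteq1..4^L$ has weight $c(I)=4^{-L-1}$ until it begins
\State $M_h(v)\gets\pi(v)/(6L)$ and $\xi_h(v)\gets1$ for all roots $v$ and all $h\in\cH$
\For{$t=1..4^L$}
\State {\bf\em Predict} with the normalised mixture
\[
q_t(\cdot)\ \propto\ \sum_{I\ni t}c(I)\,p_{I,t}(\cdot)+\gamma\sum_{h\in\cH}\ \sum_{\text{leaves }u}M_h(u)\,\xi_h(u)\,\theta_u(\cdot|\sigma_t)
\]
\State Observe $x_t$, and set $c(I)\gets c(I)\,p_{I,t}(x_t)/q_t(x_t)$ for each block $I\ni t$
\For{each $h\in\cH$ and each leaf $u$}
\State $y\gets\xi_h(u)\,\theta_u(x_t|\sigma_t)/q_t(x_t)$\label{line:y}
\State $M_h(u)\gets M_h(u)\,e^{-Lh}\max\{1,y\}^\gamma$ and $\xi_h(u)\gets\min\{1,\max\{h,y\}\}$
\EndFor
\State {\bf\em Rebuild the tree} from the lists of round $t+1$, separately for each $h$:
\For{each cell $v$ that ceases to be open, deepest first}
\State $M_h(v)\gets$ the sum of the masses of its children, which remain in storage
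\State $\xi_h(v)\gets$ the minimum of the activities of its children
\EndFor
\For{each cell $v$ that becomes open, shallowest first}
\State Give each child the activity $\xi_h(v)$
\State Divide $M_h(v)$ among the children in proportion to their stored masses,
\Statex\hspace{4.5em} or equally if $v$ has not been open before
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Regret and growth in one run]\label{prop:run}
Consider the first $n\le4^L$ rounds of Algorithm~\ref{alg:run} on any sequence. Divide them into $k$ segments carrying $m$ distinct labels, and attach a regular source to each label. Let $n_i$ be the length of the longest segment with label $i$, and let $R$ be the sum of the gains of the sources on their segments. There is an integer $b\ge0$ such that
\begin{equation}\label{eq:run}
R\le\frac d2\sum_{i=1}^m\ln n_i+(k-m)\ln m+(k-1)\ln\frac nk+O(k\ln L)-bL,
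\end{equation}
and at most $2LH(k+b)$ distinct cells have been opened. The same $b$ serves for every labelling that gives the segments the same sources.
\end{proposition}

The integer $b$ links the two conclusions. If the tree has grown large, then either there have been many segments or the predictor is well ahead of its target. Algorithm~\ref{alg:main} uses this to restart whenever its storage is full.

\begin{algorithm}[!ht]
\caption{Predicting recurring sources}\label{alg:main}
\begin{algorithmic}[1]
\State {\bf INPUT}: $T$, $\bar m$
\State $L_{\max}\gets$ the least power of two that is at least $\max\{L_0,(d+2)\ln T\}$
\For{each power of two $L\in L_0..L_{\max}$, in parallel}
\State Run Algorithm~\ref{alg:run} with parameter $L$, always using the true contexts
\State Start a new run after any round at whose end the current run has lasted $4^L$ rounds,
\Statex\hspace{3em} or has opened more than $2\bar mL^2H$ distinct cells
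\EndFor
\State {\bf OUTPUT}: the Bayesian mixture of these predictors, with prior proportional to $1/L$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Optimal regret in polylogarithmic time]\label{thm:main}
Let $q$ be the predictor of Algorithm~\ref{alg:main}. Simultaneously for all $k\le T/3$ and all $m\le\min\{k,\bar m\}$,
\[
\Reg(q;T,k,m)\le B(T,k,m)+O(k\ln\ln\ell).
\]
With $C=(r+9)d+3$, the predictor performs $O((\ln T)^C)$ operations in each round and uses $O(\bar m(\ln T)^C)$ memory.
\end{theorem}

The next result shows that neither the regret nor the linear dependence on $\bar m$ can be substantially improved. Part (i) is a form of the lower bound of \cite{SC04}, which we prove in order to have an explicit error term. In part (ii), a predictor has $s$ bits of memory if it depends on the past only through a state with at most $2^s$ values. The state is updated deterministically after each symbol, and the predictor may use the clock for free.

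\begin{theorem}[Lower bounds]\label{thm:lower}
There is a constant $\ell_0$ such that the following hold for $\ell\ge\ell_0$.
\begin{enumerate}
\item[(i)] If $2\le m\le k$, then every predictor $q$ satisfies
\[
\Reg(q;T,k,m)\ge B(T,k,m)-O(k\ln\ln\ell).
\]
\item[(ii)] If $\ell$ is an integer, $8\le m\le\ell^{1/4}$ and $k=2m$, then every predictor $q$ with $s$ bits of memory satisfies
\[
\Reg(q;T,k,m)\ge B(T,k,m)+\frac m8\ln\ell-s-O(k\ln\ln\ell).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Let $m\ge2$ be fixed, and let $k$ and $\ell$ tend to infinity. Then the minimax regret per segment is $(1+o(1))\ln\ell$, and Algorithm~\ref{alg:main} attains it. The best possible guarantee that ignores recurrence is $(1+d/2+o(1))\ln\ell$ per segment.
\end{remark}

\section{Proofs}\label{sec:proofs}
We begin with the properties of the cells. Two lemmas then bound the growth of the masses from above and from below, and comparing them gives Proposition~\ref{prop:run} and Theorem~\ref{thm:main}. The lower bounds come last. Inequalities that hold for all large $L$ are used without further comment.

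\begin{proof}[Proof of Proposition~\ref{prop:lists}]
(i) Fix the pivots and one free entry. There are at most $LQ$ level-$j$ intervals with $p>j$. The others have length $2^{-j}/Q$, so at most $4\rho Q+1$ of their centres lie in a window of length $4\rho2^{-j}$. There are $A^S$ choices of pivots and $d$ free entries.

(ii) Write $\theta=\theta_z$ and $n=4^j$. The centre of $v_j(z)$ is within $2^{-j}$ of $z$, so it suffices to prove
\begin{equation}\label{eq:close}
\|\hat z-z\|_\infty\le L^{(r+5)/2}2^{-j}.
\end{equation}
If $n<L^{r+5}$, the right side exceeds $1$ and there is nothing to prove. Assume that $n\ge L^{r+5}$.

Let $\hat\theta(a|\sigma)=\nu_{\sigma a}/\nu_\sigma$ for the contexts that occur in the block. Since $\theta$ fits the block, $\sum_\sigma\nu_\sigma\mathrm{KL}(\hat\theta(\cdot|\sigma)\|\theta(\cdot|\sigma))\le L^3$. Therefore
\begin{equation}\label{eq:hell}
\Bigl|\sqrt{\hat\theta(a|\sigma)}-\sqrt{\theta(a|\sigma)}\Bigr|\le\sqrt{L^3/\nu_\sigma}.
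\end{equation}
We claim that $\nu_\sigma\ge n/L^{r+1}$ for all $\sigma$. This is clear if $r=0$. Let $r\ge1$, and suppose that $\nu_\sigma\ge4L^4$. By \eqref{eq:hell} and regularity, $\hat\theta(a|\sigma)\ge1/(4L)$ for all $a$. Hence every context that can follow $\sigma$ occurs at least $\nu_\sigma/(4L)-1\ge\nu_\sigma/(5L)$ times. Some context occurs at least $n/S$ times, and every context can be reached from it in $r$ steps. The argument applies at each step because $n/(S(5L)^r)\ge4L^4$. All counts are therefore at least $n/(S(5L)^r)\ge n/L^{r+1}$.

In each context, $z$ and $\hat z$ are obtained from $\sqrt\theta$ and $\sqrt{\hat\theta}$ by dividing by the largest entry, which is at least $A^{-1/2}$. This operation multiplies distances in the maximum norm by at most $2\sqrt A$. Thus $\|\hat z-z\|_\infty\le2\sqrt A\,L^{(r+4)/2}2^{-j}$, which implies \eqref{eq:close}.

(iii) Again write $\theta=\theta_z$. Let $z'$ be the centre of $u$, and put $f(\sigma,a)=2\ln(z_{\sigma a}/z'_{\sigma a})$. This is zero at the pivots. At a free entry, both $z_{\sigma a}$ and $z'_{\sigma a}$ lie in one level-$j$ interval inside some $[2^{-p},2^{1-p}]$. Hence $|f(\sigma,a)|\le2\min\{1,2^{p-j}\}/Q$. Since $\theta(a|\sigma)\le z_{\sigma a}^2\le4^{1-p}$, we get
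\[
|f|\le2/Q,\qquad\sum_a\theta(a|\sigma)f(\sigma,a)^2\le V:=16A\,4^{-j}/Q^2 .
\]
Let $\bar f_\sigma=\sum_a\theta(a|\sigma)f(\sigma,a)$ and $\psi_\sigma(\lambda)=\ln\sum_a\theta(a|\sigma)e^{\lambda f(\sigma,a)}$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
\begin{equation}\label{eq:psi}
\psi_\sigma(\lambda)\le\lambda\bar f_\sigma+\lambda^2V\qquad\text{for }|\lambda|\le Q/2.
\end{equation}
Put $F=\sum_{t\in I}(f(\sigma_t,x_t)-\bar f_{\sigma_t})$ and $\lambda=Q/2$. Apply the definition of fitting to the source $\theta'(a|\sigma)=\theta(a|\sigma)e^{\lambda f(\sigma,a)-\psi_\sigma(\lambda)}$. With \eqref{eq:psi}, it gives $\lambda F\le L^3+\lambda^2|I|V$. The source $\theta_u$ has the same form, with $-1$ in place of $\lambda$. Consequently
\begin{align*}
\ln\frac{\theta(I)}{\theta_u(I)}&=\sum_{t\in I}\bigl(f(\sigma_t,x_t)+\psi_{\sigma_t}(-1)\bigr)\le F+|I|V\\
&\le\frac{L^3}\lambda+(\lambda+1)|I|V\le\frac{2L^3+16A}Q\le\varepsilon.\qedhere
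\end{align*}
\end{proof}

For the next two lemmas, fix the first $n\le4^L$ rounds of a run. All time intervals are contained in $1..n$.

\begin{definition}[Dividends]
For a rate $h$, the activity of an atom $\omega$ is the activity of its leaf. Its dividend in round $t$ is $\ln\max\{1,y\}$, where $y$ is computed for that leaf in line~\ref{line:y} of Algorithm~\ref{alg:run}. The sum of its dividends over an interval $I$ is denoted by $D_h(\omega,I)$, and is nonnegative.
\end{definition}

\begin{lemma}\label{lem:upper}
For every source $\theta'$ and every interval $I$, we have $G(\theta',I)\le L^3/2$. Moreover, for every $h\in\cH$,
\begin{equation}\label{eq:upper}
\sum_{\text{atoms }\omega}\pi(\omega)\,e^{\gamma D_h(\omega,1..n)}\le6L^2e^{Lhn}.
\end{equation}
\end{lemma}
\begin{proof}
Consider the potential
\[
\Phi=\sum_{\text{blocks }I\subseteq1..4^L}c(I)+\sum_{h\in\cH}\ \sum_{\text{leaves }u}M_h(u)\bigl(1-\gamma+\gamma\xi_h(u)\bigr),
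\]
in which a finished block keeps its last weight. There are fewer than $\frac43\,4^L$ blocks and exactly $3L$ rates, so initially $\Phi\le\frac13+\frac12<1$.

For all $y\ge0$,
\begin{equation}\label{eq:step}
e^{-Lh}\max\{1,y\}^\gamma\bigl(1-\gamma+\gamma\min\{1,\max\{h,y\}\}\bigr)\le1-\gamma+\gamma y.
\end{equation}
For $y\ge1$, this follows from the concavity of $y^\gamma$. For $y\le1$, the bracket is at most $1-\gamma+\gamma y+h\le(1-\gamma+\gamma y)(1+Lh)$, because $1-\gamma=1/L$.

Write the prediction as $q_t=\sum_iw_ip_i/\sum_iw_i$, with the weights and distributions used in Algorithm~\ref{alg:run}. By \eqref{eq:step}, the updates that follow the observation of $x_t$ increase $\Phi$ by at most
\[
\sum_iw_i\Bigl(\frac{p_i(x_t)}{q_t(x_t)}-1\Bigr)=0 .
\]
Opening a cell leaves $\Phi$ unchanged, and closing one cannot increase it. Hence $\Phi\le1$ at all times.

In particular, the final weight of a block $I$ is at most $1$. With \eqref{eq:laplace}, this gives $G(\theta',I)\le(d+1)(L+1)\ln4$ for every block $I$. Summing over at most $6(L+1)$ blocks proves the first assertion.

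Define the mass of an atom as the mass it would receive if all cells on the path from its leaf down to it were opened. Rebuilding the tree does not change this mass. In each round it is multiplied by the same factor as the mass of the leaf. After $n$ rounds it therefore equals $\pi(\omega)e^{\gamma D_h(\omega,1..n)-Lhn}/(6L)$. The masses of the atoms sum to at most $\Phi/(1-\gamma)\le L$, which gives \eqref{eq:upper}.
\end{proof}

Call an interval $J$ {\em clean} for $\theta$ if $G(\theta,I)\ge-4L$ for every subinterval $I$ of $J$. In that case $\theta$ fits every such $I$, since Lemma~\ref{lem:upper} gives
\[
\ln\frac{\theta'(I)}{\theta(I)}=G(\theta',I)-G(\theta,I)\le\frac{L^3}2+4L\le L^3 .
\]

\begin{lemma}\label{lem:lower}
Let $\theta=\theta_z$ be regular, let $J$ be clean for $\theta$, and let $|J|\le4^j$ with $j\le L$. For every $h\in\cH$ and every atom $\omega\subseteq v_j(z)$,
\[
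D_h(\omega,J)\ge G(\theta,J)-\ln(1/h)-1 .
\]
If $J$ is empty or starts at time $1$, the term $\ln(1/h)$ can be omitted.
\end{lemma}
\begin{proof}
The empty case is trivial. Let $J=s..e$, and write $v_i=v_i(z)$.

{\em Division into pieces.} For $t\in J$, let $i(t)$ be the least $i$ such that $s..t-1$ contains no block of level $i$. This is nondecreasing in $t$, with $i(s)=0$. It is at most $j$, because $t-s<4^j$. If $i<i(t)$, the last level-$i$ block ending before $t$ lies in $J$. By Proposition~\ref{prop:lists}(ii), $v_i$ is then on the current list of level $i$. Thus all proper ancestors of $v_{i(t)}$ are open in round $t$, and
\begin{equation}\label{eq:inside}
\text{in round $t$, every atom of $v_{i(t)}$ has its leaf contained in $v_{i(t)}$.}
\end{equation}
Divide $J$ into maximal {\em pieces} on which $i(t)$ has a constant value $i$, called the level of the piece, and $t$ stays in one block of level $i$. The times with $i(t)=i$ come no later than the end of the first level-$i$ block that starts at or after $s$. They therefore meet at most two such blocks, and there are at most $2(L+1)$ pieces.

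A piece of level $i$ has length at most $4^i$. During it, the lists of levels $i$ and above do not change, so neither do the leaves inside $v_i$.

{\em The invariant.} Put $g_s=0$ if $s=1$, and $g_s=\ln h$ otherwise. For $t\in s..e+1$, let
\[
g_t=g_s+G(\theta,s..t-1),\qquad\bar g_t=\max\{0,g_s,\dots,g_t\}.
\]
We claim that if a piece starts at time $t$ and is preceded by $c$ pieces, then every atom of $v_{i(t)}$ has log-activity at least $g_t-\bar g_t-c\varepsilon$ in round $t$. This holds for the first piece, since all activities are at least $h$, and equal $1$ in round $1$.

Assume the claim for a piece $t..t'-1$ of level $i$. Take any atom of $v_i$, and let $u\subseteq v_i$ be its leaf during the piece. Write $\zeta_\tau\le0$ for its log-activity and $\delta_\tau$ for its dividend in round $\tau$. The value $\zeta_{t'}$ is taken before the tree is rebuilt. For $\tau$ in the piece, the update rule gives
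\begin{equation}\label{eq:rec}
\zeta_{\tau+1}\ge\min\{0,\zeta_\tau+G(\theta_u,\{\tau\})\},\qquad
\zeta_{\tau+1}+\delta_\tau\ge\zeta_\tau+G(\theta_u,\{\tau\}).
\end{equation}
By Proposition~\ref{prop:lists}(iii),
\begin{equation}\label{eq:approx}
G(\theta_u,\tau..\tau'-1)\ge g_{\tau'}-g_\tau-\varepsilon\qquad\text{for }t\le\tau\le\tau'\le t'.
\end{equation}
Iterating the first inequality in \eqref{eq:rec}, and then using \eqref{eq:approx} and the claim, we obtain
\[
\zeta_{t'}\ge\min\Bigl\{\zeta_t+G(\theta_u,t..t'-1),\ \min_{t<\tau\le t'}G(\theta_u,\tau..t'-1)\Bigr\}
\ge g_{t'}-\bar g_{t'}-(c+1)\varepsilon .
\]
This bound holds for all atoms of $v_i$. Suppose that $t'\le e$. When the tree is rebuilt, an atom either keeps its activity or receives the least activity among the atoms of its new leaf. For an atom of $v_{i(t')}$, that leaf is contained in $v_{i(t')}\subseteq v_i$ by \eqref{eq:inside}. The bound therefore survives the rebuilding, and the claim holds for the next piece.

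{\em The dividends.} The atom $\omega$ lies in $v_i$ for every $i\le j$, so the above applies to it on every piece. Sum the second inequality in \eqref{eq:rec} over the rounds $t..\tau-1$, and use $\zeta_\tau\le0$. For each $\tau\in t..t'$, this gives
\[
D_h(\omega,t..t'-1)\ge\zeta_t+G(\theta_u,t..\tau-1)\ge g_\tau-\bar g_t-(c+1)\varepsilon .
\]
The left side is also nonnegative, so it is at least $\bar g_{t'}-\bar g_t-(c+1)\varepsilon$. Summing over the pieces and using $\bar g_s=0$, we conclude that
\[
D_h(\omega,J)\ge\bar g_{e+1}-4(L+1)^2\varepsilon\ge g_s+G(\theta,J)-1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:run}]
Represent each source $\theta$ by the point with entries
\[
z_{\sigma a}=\max\Bigl\{2^{-L},\ \bigl(\theta(a|\sigma)/\max_{a'}\theta(a'|\sigma)\bigr)^{1/2}\Bigr\},
\]
taking the first most probable letter of each context as its pivot. Then $\theta_z\ge\theta/(1+A4^{-L})$ entrywise. If $r\ge1$, regularity gives $\theta_z=\theta$. Replacing each $\theta$ by $\theta_z$ thus preserves regularity and lowers $R$ by at most $A$. We assume that this has been done, and write $z_i$ for the point of label $i$.

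{\em Cuts.} Scan a segment $I$, with source $\theta$, from its first time $s$. Let $t\in I$ be the first time such that some interval $\tau..t$ with $\tau\ge s$ has gain less than $-4L$. Remove one such interval, call it a cut, and repeat with $s=t+1$. Let $b_I$ be the number of cuts in $I$, and let $b=\sum_Ib_I$. These numbers do not depend on the labelling.

What remains of $I$ consists of $b_I+1$ clean intervals, some of which may be empty. Their gains sum to at least $G(\theta,I)+4Lb_I$. Let $i$ be the label of $I$, and let $j_i$ be the least $j$ with $4^j\ge n_i$. Since $\ln(1/h)+1\le3L$, Lemma~\ref{lem:lower} gives
\begin{equation}\label{eq:seg}
D_h(\omega,I)\ge G(\theta,I)-\ln(1/h)-1+b_IL\qquad\text{for every atom }\omega\subseteq v_{j_i}(z_i).
\end{equation}
For the first segment of the run, we use this inequality without the term $\ln(1/h)$, as the lemma permits.

{\em Regret.} Fix a level $j$ that occurs among the $j_i$. Suppose that $m_j$ labels have $j_i=j$. Let their segments number $k_j$, contain $b_j$ cuts, and have total gain $R_j$. Let $c_j$ be the number of distinct cells $v_j(z_i)$ among these labels, so that $c_j\le\min\{m_j,N_j\}$. Choose $h\in\cH$ with
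\begin{equation}\label{eq:h}
h\le\frac{k_j}{Lc_jn}<2h .
\end{equation}
This is possible because the middle quantity lies between $1/(L4^L)$ and $1/L$.

For each of the $c_j$ cells $v$, let $D_v$ be the sum of the right sides of \eqref{eq:seg} over the segments whose labels have cell $v$. Segments are disjoint and dividends are nonnegative, so $D_h(\omega,1..n)\ge D_v$ for all atoms $\omega\subseteq v$. By \eqref{eq:prior} and \eqref{eq:upper}, $\sum_ve^{\gamma D_v}\le6L^2N_je^{Lhn}$. Jensen's inequality now gives
\[
\sum_vD_v\le\frac{c_j}\gamma\Bigl(\ln\frac{N_j}{c_j}+\ln(6L^2)+Lhn\Bigr)\le c_j\ln\frac{N_j}{c_j}+O(k_j\ln L).
\]
The last step uses $1/\gamma\le1+2/L$, $\ln N_j=O(L)$ and \eqref{eq:h}. Substituting the definition of $D_v$, we get
\begin{align*}
R_j+b_jL&\le c_j\ln N_j+(k_j-c_j)\ln c_j+k_j\ln\frac n{k_j}+O(k_j\ln L)\\
&\le m_j\ln N_j+(k_j-m_j)\ln m+k_j\ln\frac n{k_j}+O(k_j\ln L).
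\end{align*}
In the second line, $m_j-c_j$ of the terms $\ln c_j$ have been bounded by $\ln N_j$, and the others by $\ln m$. For the level that contains the first segment, the bound improves by $\ln(1/h)\ge\ln(n/k)$.

There are at most $L+1$ levels, so $\sum_jk_j\ln(n/k_j)\le k\ln(n/k)+k\ln(L+1)$. Also, $\ln N_{j_i}\le\frac d2\ln n_i+O(\ln L)$. Summing over $j$ proves \eqref{eq:run}.

{\em Opened cells.} The ends of the segments and of the cuts divide $1..n$ into at most $k+b$ intervals. By the choice of the cuts, each of these is clean for its source once its last time is deleted. Fix one such interval, with point $z$, and a level $j<L$. Consider the completed level-$j$ blocks that start in the interval.

At most one of them contains the last time of the interval, and its list has at most $H$ cells. The source $\theta_z$ fits all the others. By Proposition~\ref{prop:lists}(ii), every cell on their lists has its centre within $2\rho2^{-j}$ of the centre of $v_j(z)$. By part (i), these lists contain at most $H$ cells in total. A cell can be opened only if it has been listed, so at most $2LH(k+b)$ cells have been opened.
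\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a sequence and a member of $\cP(T,k,m)$. Let $L$ be the least power of two that is at least $\max\{L_0,(d+2)\ln\ell\}$. Put $\beta=\frac d2\ln\ell$ and $\mu=\min\{m,\ell^{d/2}\}$. All the sources are regular, and
\[
\ln L=O(\ln\ln\ell),\qquad\beta\le L,\qquad4^L\ge L\,\ell^{d/2+1}.
\]
The predictor with parameter $L$ has prior weight at least $1/L$. The loss of the mixture exceeds its loss by at most $\ln L$, so it suffices to bound its regret.

Suppose that this predictor makes $F+1$ runs. Let run $e$ last $t_e$ rounds and meet $k_e$ segments with $m_e$ distinct labels. Let $b_e$ be the integer given by Proposition~\ref{prop:run}, and let $b=\sum_eb_e$. Note that $\sum_e(k_e-1)\le k-1$. At most $T/4^L\le k/(L\mu)$ runs last $4^L$ rounds. A run that is stopped for opening too many cells satisfies $k_e-1+b_e\ge\bar mL$, so there are at most $(k+b)/(L\mu)$ such runs. Hence
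\begin{equation}\label{eq:F}
F\mu L\le2k+b .
\end{equation}
Sum \eqref{eq:run} over the runs. In its first and third terms, apply $\ln x\le\ln\ell+x/\ell$, and use $\sum_et_e/\ell=k$. The regret is then at most
\begin{equation}\label{eq:sum}
(k-1)\ln\ell+\sum_e\bigl[m_e\beta+(k_e-m_e)\ln m_e\bigr]+O((k+F)\ln L)-bL .
\end{equation}
If $\ln m\le\beta$, then $\mu=m$, and the sum in \eqref{eq:sum} is at most
\[
(k+F)\ln m+(F+1)m(\beta-\ln m)\le m\beta+(k-m)\ln m+F\mu L .
\]
If $\ln m>\beta$, we instead give each segment of each run its own label, which does not change $b$. Then $m_e=k_e$, and the sum is at most $k\beta+F\mu L$. In both cases, \eqref{eq:F} shows that the regret is at most
\[
B(T,k,m)+O(k\ln L)+O(b)-bL .
\]
For $L_0$ large enough, the last two terms have a nonpositive sum. This proves the regret bound.

It remains to count resources. For a given $L$, there are at most $H$ roots, and at most $LH$ cells are open in any round. Whether a cell is listed can be tested in $O(1)$ operations from the counts of the relevant block. Prediction, updating and rebuilding visit only the roots and the children of the cells that are open in this round or the next. Since there are $3L$ rates, a round takes $O(L^2H)$ operations.

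The storage holds the counts and weights of the current blocks and the counts of the last completed block of each level. It also holds the roots and the children of the cells opened during the run, linked by pointers. There are $O(\bar mL^2H)$ such cells, with $O(L)$ numbers each. A restart reinitialises the roots and reuses the remaining storage. Finally, $H=O(L^{(r+9)d})$, and $L$ ranges over powers of two up to $O(\ln T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct members of the class that can be identified from their samples. Consider the sources whose transition probabilities are all at least $1/(8A)$. For large $\ell$, these are allowed in the class. Let $C_1$ be a constant chosen below. Take two sets $\Theta^0,\Theta^1$ of such sources, with $\theta(1|\sigma)\le1/4$ for all $\sigma$ when $\theta\in\Theta^0$, and $\theta(1|\sigma)\ge3/4$ for all $\sigma$ when $\theta\in\Theta^1$. Using a grid, we can make all pairwise distances in the maximum norm exceed $2C_1/\sqrt\ell$, with
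\[
|\Theta^0|=|\Theta^1|=\kappa,\qquad\ln\kappa\ge\tfrac d2\ln\ell-O(1).
\]
Let $w=\lceil24\ln\ell\rceil$. For $i\in1..k-1$, let segment $i$ end at a multiple of $w$ within $\ell/4$ of $i\ell$. There are at least $\ell/(4w)$ choices for each end, and all segment lengths lie in $[\ell/2,3\ell/2]$. Give segment $i$ a source from $\Theta^{i\bmod2}$.

For a member $P$ of this form, call a segment {\em good} if the following conditions hold.
\begin{enumerate}
\item[(a)] In each window $(jw+1)..(j+1)w$ contained in the segment, the frequency of the letter $1$ is below $1/2$ if the source is in $\Theta^0$, and above $1/2$ otherwise.
\item[(b)] Every context occurs in the segment, and the empirical transition probabilities are within $C_1/\sqrt\ell$ of the true ones.
\end{enumerate}
Condition on the symbols before the segment. By the Azuma--Hoeffding inequality, (a) fails with probability at most $2\ell e^{-w/8}=o(1)$. For (b), divide the segment into words of length $r+1$. Each word begins with a given $\sigma$ with conditional probability at least $(8A)^{-r}$. The same inequality shows that, with probability $1-o(1)$, every $\nu_\sigma$ is at least a positive constant times $\ell$. Each $\nu_{\sigma a}-\theta(a|\sigma)\nu_\sigma$ is a sum of martingale differences, with variance at most $2\ell$. By Chebyshev's inequality, all these sums are $O(\sqrt\ell)$ with probability at least $3/4$. For a suitable $C_1$, the segment is therefore good with conditional probability at least $1/2$.

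Let $E_P$ be the event that all segments are good, so that $P(E_P)\ge2^{-k}$. On $E_P$, condition (a) determines the segments and condition (b) determines their sources. Hence the events $E_P$ are disjoint. Let $q$ be any distribution on $\X^T$, and suppose that $\ln(P/q)\le R_P$ everywhere. Then $q(E_P)\ge2^{-k}e^{-R_P}$, and so
\begin{equation}\label{eq:kraft}
\sum_Pe^{-R_P}\le2^k,
\end{equation}
where the sum may be taken over any family of members of the above form.

(i) Let $\mu=\min\{m,\lfloor\kappa/2\rfloor\}\ge2$. Give the first $\mu$ segments distinct sources, which can be done in at least $(\kappa/2)^\mu$ ways. Let each later segment reuse one of these sources of the correct parity, for which there are at least $\lfloor\mu/2\rfloor\ge\mu/3$ choices. All the resulting members lie in $\cP(T,k,m)$. By \eqref{eq:kraft},
\[
\Reg(q;T,k,m)\ge(k-1)\ln\frac\ell{4w}+\mu\ln\frac\kappa2+(k-\mu)\ln\frac\mu3-k\ln2 .
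\]
If $\mu=m$, this is at least $B(T,k,m)-O(k\ln\ln\ell)$. Otherwise $\ln\mu\ge\frac d2\ln\ell-O(1)$, and the same conclusion follows from $B(T,k,m)\le(k-1)\ln\ell+\frac{kd}2\ln\ell$.

(ii) Apply the construction, with $m$ segments, to each half of $1..T$. Let $q^1$ be the distribution that the predictor assigns to the first half. Let $q^2$ be the average, over its states at the midpoint, of the distributions it assigns to the second half. Let $\vartheta$ be one of the $\kappa^m$ possible tuples of sources. For $p\in\{1,2\}$, let $R^p(\vartheta)$ be the maximum of $\ln(P/q^p)$ over all words of length $m\ell$ and all allowed ends of the segments, with the sources of $P$ given by $\vartheta$.

By \eqref{eq:kraft} and Jensen's inequality, the average of $R^p(\vartheta)$ over $\vartheta$ is at least
\[
U=m\ln\kappa+(m-1)\ln\frac\ell{4w}-m\ln2 .
\]
Choose $\vartheta$ with $R^1(\vartheta)+R^2(\vartheta)\ge2U$, and concatenate the two maximising words and segmentations. This gives a member of $\cP(T,2m,m)$. The predictor assigns to the second word at most $2^s$ times its probability under $q^2$. The change of initial context in the second half alters the logarithm of the comparison probability by $O(1)$. Thus
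\[
\Reg(q;T,2m,m)\ge md\ln\ell+(2m-2)\ln\ell-s-O(m\ln\ln\ell).
\]
Since $m\le\ell^{1/4}$, we have $B(T,2m,m)\le(2m-1+md/2+m/4)\ln\ell$. The result follows from $md/2-m/4-1\ge m/8$.
\end{proof}

\section{Conclusion}
For sources with a fixed number of parameters, the full statistical benefit of recurrence can be obtained with polylogarithmic work per symbol. The predictor needs no information about the change points or the sources, and its guarantee holds for individual sequences. We close with the limits of this result.

\paragraph{The assumptions.}
For memoryless sources, nothing is assumed beyond a fixed alphabet. For Markov sources, the lower bound on the transition probabilities is needed only for Proposition~\ref{prop:lists}(ii). It ensures that all contexts are observed comparably often, so that one resolution suits all parameters. We do not know whether it can be removed at the same computational cost. The polylogarithmic factors are exponential in $d$, and we have not tried to optimise them.

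\paragraph{Numerical precision.}
Theorem~\ref{thm:main} counts stored real numbers, whereas Theorem~\ref{thm:lower}(ii) counts bits. The weights are computed from positive numbers by sums, products, quotients, powers, minima and maxima, so there is no cancellation. We expect $O(\ln T)$ bits per number to suffice, but have not carried out the rounding analysis.

\paragraph{Further questions.}
The two bounds on the regret differ by $O(\ln\ln\ell)$ per segment. The exact second-order term is left open, as is the question of whether a fast predictor can attain it. The analysis of Algorithm~\ref{alg:run} uses the family of sources mainly through \eqref{eq:laplace}, \eqref{eq:prior} and Proposition~\ref{prop:lists}. It would be useful to know which other families, such as exponential families on unbounded domains or hidden Markov models, admit equally short lists.

\end{document}
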